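# The Price of Protecting Labels and Edges Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge-adjacent differential privacy hides both a node's label and an edge. Rutter, Liu and Rahimian protect the two in separate stages and show that, for connectedness indices, the edge stage adds negligible error. Their label stage may not look at the network. We ask whether edge privacy is still cheap when compared with the best label-private mechanism that does. The answer depends on $\delta$. Under pure privacy, for any $k$-dimensional statistic and any norm, one edge-adjacent mechanism matches that benchmark on every network, up to factors of $2^{O(\sqrt{\log k})}$ in budget and error and the usual noise for edge sensitivity. General-purpose reductions lose a factor of $k$. The proof shows that packing arguments determine the error of pure privacy, to the same precision, for every statistic. Under approximate privacy the conclusion is false: a loss of $\Omega(k/\log(1/\delta))$ can be necessary even when the edge sensitivity is arbitrarily small.

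## 1. Introduction

A statistic computed from a social network can leak two kinds of information: the characteristics of people, and the ties between them. Rutter, Liu and Rahimian (2026) give a modular way to protect both. They randomize the labels, compute a debiased statistic, and then add noise calibrated to the effect of one edge. A single edge barely moves a connectedness index, so the last step is asymptotically negligible.

Their composition theorem requires the label mechanism to be independent of the edges, and this can be costly. On a bounded-degree network with $n$ nodes and non-negligible groups, their estimator fluctuates at the scale $n^{-1/2}$. A curator who may treat the network as public can compute how much one label matters on that network and obtain error $O(1/n)$. With many cells, or with nonlinear statistics, such a curator may exploit the network in far more elaborate ways. Any of them might reveal an edge through the distribution of the noise.

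In this paper we ask whether accuracy obtained from a public network survives when the network must also be hidden. Define the *loss* of a reduction as the factor by which it increases the error, times the factor by which it increases the budget $\varepsilon$. Table 1 gives the answer for statistics with $k$ coordinates.

**Table 1. Loss in passing from label privacy to edge-adjacent privacy**

| Assumption about the edges | Pure privacy | Approximate privacy |
|---|---|---|
| Some edge-private mechanism is accurate | $\Theta(k)$ | between $\Omega(k/\log\frac1\delta)$ and $O(k)$ |
| The edge sensitivity is small | $2^{O(\sqrt{\log k})}$ | between $\Omega(k/\log\frac1\delta)$ and $O(k)$ |

The second row, which is the setting of connectedness indices, contains our two main results (Theorems 4.4 and 5.1).

Under pure privacy, we discard the label-private mechanism and keep only one consequence of its existence: the values of the statistic on nearby labelings fall into few clusters. Edge changes only blur these clusters. We then prove that having few clusters is enough for private release. Under approximate privacy, a mechanism can use a public network as a reference point, even if the statistic hardly depends on it. We construct a statistic for which this reference point cannot be replaced.

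Section 2 reviews related work. Section 3 gives the definitions and the factor-$k$ baseline. Sections 4 and 5 treat pure and approximate privacy, and Section 6 concludes. All proofs are in Appendix A.

## 2. Literature Review

Labeled networks and edge-adjacency come from Blocki et al. (2013). We use the version of Rutter et al. (2026), in which a label and an edge may change together. Public data is known to help private algorithms (Alon et al., 2019). Our question concerns side information on which the statistic barely depends. It also differs from two-party privacy (McGregor et al., 2010), since our curator holds both inputs. We know of no earlier treatment of it for general statistics.

The closest general results turn robustness into privacy through the exponential mechanism (McSherry and Talwar, 2007; Asi and Duchi, 2020; Asi et al., 2023; Hopkins et al., 2023). Applied to our question, they lose a factor of the dimension, and Proposition 3.3 is an argument of this kind. Nikolov and Tang (2024) discuss why such optimality results tend to be informative only in low dimension.

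Packing lower bounds are tight up to polylogarithmic factors for linear queries with Euclidean error (Hardt and Talwar, 2010; Bhaskara et al., 2012). In private learning, matching upper bounds use a cover or representation chosen without seeing the data (Beimel et al., 2013; Bun et al., 2019). Theorem 4.3 applies to arbitrary statistics and norms, and its covers may differ from one dataset to the next. Its choice of radii adapts the region-growing idea from metric partitioning (Leighton and Rao, 1999; Fakcharoenphol et al., 2004).

Our counterexample borrows from metric geometry. On a tree one can average along the path to a root, while graphs of large girth need not admit any comparable averaging (Willett, 2011; see also Charikar et al., 2010). We encode such a graph by the homology cover of Arzhantseva et al. (2012) and Ostrovskii (2012). We also use the extension argument of Aronszajn and Panitchpakdi (1956) and a coloring argument in the style of Alon et al. (2002).

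## 3. Label Privacy, Edge Privacy, and Edge-Adjacent Privacy

Fix a public vertex set and a finite set of possible labels. Continuous labels are included at any finite precision. A labeled network is a pair $D=(\mathcal E,\mathbf L)$. Write $|\mathbf L-\mathbf L'|$ for Hamming distance, and set
$$d(D,D')=\max\{|\mathcal E\triangle\mathcal E'|,\ |\mathbf L-\mathbf L'|\}.$$

**Definition 3.1 (Three guarantees).** Consider the requirement that $\Pr(\mathcal M(D)\in S)\le e^\varepsilon\Pr(\mathcal M(D')\in S)+\delta$ for all measurable $S$. The mechanism $\mathcal M$ is

- $(\varepsilon,\delta)$ *label-private* if this holds whenever $D,D'$ differ only in one label;
- $(\varepsilon,\delta)$ *edge-private* if it holds whenever they differ only in one edge;
- $(\varepsilon,\delta)$ *edge-adjacent private* if it holds whenever $d(D,D')\le1$.

Privacy is *pure* when $\delta=0$, and we then omit $\delta$. A label-private mechanism may depend on $\mathcal E$ arbitrarily.

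A statistic $F$ takes values in $\mathbb R^k$, equipped with a norm $\|\cdot\|$ whose closed balls are denoted $B(y,\rho)$. It has *edge sensitivity at most* $\Delta$ if changing one edge moves it by at most $\Delta$.

**Definition 3.2 (Error and the public-network benchmark).** The error $\operatorname{err}(\mathcal M,D)$ is the least $\eta$ such that $\Pr(\|\mathcal M(D)-F(D)\|\le\eta)\ge0.9$. For an edge set $\mathcal E$, let
$$\alpha_\varepsilon(\mathcal E)=\inf_{\mathcal M}\ \max_{\mathbf L}\ \operatorname{err}(\mathcal M,(\mathcal E,\mathbf L)),$$
where the infimum is over $\varepsilon$ label-private mechanisms.

Edge privacy alone is achieved by adding noise with density proportional to $e^{-\varepsilon\|y\|/\Delta}$. This noise has expected norm $k\Delta/\varepsilon$ (Hardt and Talwar, 2010). For the $\ell_1$ norm it is the Laplace mechanism.

### 3.1. Combining Two Arbitrary Mechanisms

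Separate guarantees can always be combined at a loss of $O(k)$.

**Proposition 3.3 (Baseline).** *Let $0<\varepsilon\le1$, $\delta\le\varepsilon/10$ and $\alpha>0$. Suppose that an $(\varepsilon,\delta)$ label-private mechanism and an $(\varepsilon,\delta)$ edge-private mechanism each have error at most $\alpha$ everywhere. Then some $2\varepsilon$ edge-adjacent private mechanism has error at most $132k\alpha$ everywhere.*

Without a further assumption this cannot be improved, because labels and edges may carry the same information.

**Proposition 3.4 (The baseline is tight).** *For $k\ge2$ and $0<\varepsilon\le\varepsilon'\le1/16$, there is a statistic of binary-labeled networks, with values in $\ell_1^k$, that has error at most $19/\varepsilon$ everywhere under either $\varepsilon$ label privacy or $\varepsilon$ edge privacy. Every $\varepsilon'$ edge-adjacent private mechanism has error at least $k/(256\varepsilon')$ on some input.*

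In that example an edge matters as much as a label. We now turn to statistics for which edges matter little.

## 4. Pure Differential Privacy: Edges Are Nearly Free

### 4.1. Covering Numbers Determine the Error

In this subsection the datasets are the vertices of any finite connected graph, $d$ is its path distance, and differential privacy refers to its adjacency relation.

**Definition 4.1 (Coverable statistic).** $F$ is *$(\varepsilon,a)$-coverable at $D$* if, for every integer $u\ge1$, the set $\{F(D'):d(D,D')\le u/\varepsilon\}$ lies in $B(F(D),ua)$ and can be covered by at most $e^{2u}$ balls of radius $a$.

The usual packing argument shows that this condition is necessary.

**Lemma 4.2 (Packing).** *Let $0<\varepsilon\le1$, and let $\alpha$ be the infimum of the worst-case error over $\varepsilon$-differentially private mechanisms. Then $F$ is $(\varepsilon,2\alpha)$-coverable at every dataset.*

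The converse is harder. We cannot sample centers of a cover, because the cover depends on $D$ and its centers may reveal $D$. We could sample by volume within distance $\rho$ of nearby values of $F$. But one cluster may then carry $(1+a/\rho)^k$ times the volume of another, so this approach needs $\rho$ of order $ka$.

Algorithm 1 repeatedly corrects that imbalance, without choosing a cover. Each round divides the density on a ball by the mass of a slightly larger ball. This limits the mass of every cluster, and it divides the logarithm of the imbalance by roughly $q$.

> **Algorithm 1. Iterated normalization**
>
> **Input:** dataset $D$; public parameters $\varepsilon,a>0$ and integer $J\ge1$.
>
> 1. Set $q=\max\{2,\lceil k^{1/J}\rceil\}$ and $g^0_D\equiv1$ on $\mathbb R^k$. Write $\mu^j_D$ for the measure with density $g^j_D$.
> 2. For $j=1,\dots,J$, set $\mathcal R_j=\{2a(jq+i):i=0,\dots,q-1\}$ and
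> $$g^j_D(y)=\max_{D'}\ \max_{\rho\in\mathcal R_j}\ e^{-3\varepsilon d(D,D')}\,\frac{g^{j-1}_D(y)\,\mathbf 1\{y\in B(F(D'),\rho)\}}{\mu^{j-1}_D\big(B(F(D'),\rho+2a)\big)}.\tag{1}$$
> 3. Return a sample with density proportional to $g^J_D$.

**Theorem 4.3 (Covering is sufficient).** *Algorithm 1 is $6(2^J-1)\varepsilon$-differentially private. If $F$ is $(\varepsilon,a)$-coverable at $D$, its output is within $21Jk^{1/J}a$ of $F(D)$ with probability at least $0.95$.*

For $k\ge2$, taking $J=\lceil\sqrt{\log_2k}\,\rceil$ makes both $2^J$ and $Jk^{1/J}$ equal to $2^{O(\sqrt{\log k})}$. Up to these factors, Lemma 4.2 and Theorem 4.3 characterize the error of pure privacy for every statistic.

### 4.2. Matching the Public-Network Benchmark

We return to labeled networks. The benchmark $\alpha_\varepsilon(\mathcal E)$ has small edge sensitivity whenever $F$ does, so we can choose the radius $a$ privately.

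> **Algorithm 2. Edge-adjacent release**
>
> **Input:** $D=(\mathcal E,\mathbf L)$; public parameters $\varepsilon,\Delta,J$.
>
> 1. Set $a_*=2\alpha_\varepsilon(\mathcal E)+k\ln(3k)\Delta/\varepsilon$.
> 2. Draw $Z\sim\mathrm{Lap}(1)$ and set $a=\max\{a_*+2(Z+3)\Delta/\varepsilon,\ \Delta/\varepsilon\}$.
> 3. Run Algorithm 1 on $D$ with parameters $\varepsilon,a,J$.

**Theorem 4.4 (Edges are nearly free).** *Let $F$ have edge sensitivity at most $\Delta>0$, and let $0<\varepsilon\le1$ and $J\ge1$. Algorithm 2 is $6\cdot2^J\varepsilon$ edge-adjacent private. On every labeled network $(\mathcal E,\mathbf L)$, its error is at most*
$$42\,Jk^{1/J}\left(\alpha_\varepsilon(\mathcal E)+\frac{7k\ln(3k)\,\Delta}{\varepsilon}\right).$$

The second term is the cost of standard edge noise, up to a logarithm. The loss does not depend on the number of nodes, the degrees, or the label set. For any fixed $\eta>0$, a constant factor in the budget reduces the factor in the error to $O(k^\eta)$.

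**Corollary 4.5 (Cell-level statistics).** *Take $k$ disjoint public cells and let $F_s=m_s^{-1}\sum_{i\in s}\psi_i$. Suppose that $\psi_i\in[0,1]$ depends only on the labels and on the neighbor set of $i$, and that $m_s\ge m$ depends only on the labels. Measure error by the mean absolute deviation across cells. Then Algorithm 2 has error at most*
$$42\,Jk^{1/J}\left(\alpha_\varepsilon(\mathcal E)+\frac{14\ln(3k)}{\varepsilon m}\right).$$

Indeed, an edge changes only two of the $\psi_i$, so we may take $\Delta=2/(km)$. The corollary covers connectedness indices whose denominators are floored at $m$. It also covers nonlinear statistics, such as the share of low-status people with no high-status friend, or the average of each person's median friend rank.

## 5. Approximate Differential Privacy: A Negligible Network Can Be Expensive

Rutter et al. use $\delta>0$ for continuous labels, so it is natural to seek the same theorem for approximate privacy. No such theorem holds.

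**Theorem 5.1 (Separation).** *Let $k\ge1$, $0<\varepsilon\le1$, $0<\delta\le1/2$ and $0<\Delta\le1$. There is a statistic $F$ of binary-labeled networks, with values in $\ell_1^k$, such that:*

1. *$F$ has edge sensitivity at most $\Delta$.*
2. *Some $(\varepsilon,\delta)$ label-private mechanism is always within $31\ln(2/\delta)/\varepsilon$ of $F$.*
3. *For all $\varepsilon'\in[\varepsilon,1]$ and $\delta'\le\varepsilon'/10$, every $(\varepsilon',\delta')$ edge-adjacent private mechanism has error at least $k/(40\varepsilon')$ on some input.*

*If labels may come from a large finite subset of $[0,1]$, then $O(k^5/(\varepsilon\Delta))$ nodes suffice.*

The lower bound does not depend on $\Delta$. At $\Delta=0$ edge privacy is free, since one can run the label mechanism on the empty network. At any $\Delta>0$ it can cost a factor of order $k/\ln(2/\delta)$, which matches Proposition 3.3 up to the logarithm. With continuous labels and fixed $k,\varepsilon$, the example has edge sensitivity $O(1/n)$, the same order as a connectedness index.

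In the construction, the labels encode a position in an auxiliary graph of large girth. The network encodes a rough location in that graph, and the statistic fades to zero very slowly as the two disagree. A public network therefore confines the problem to a forest, where the curator can choose roots and report a random ancestor of the true position. When a label and an edge change together, the position can travel through the entire graph. The problem then becomes as hard as releasing $k$ separate counts.

## 6. Discussion

Under pure privacy, the finding of Rutter et al. that edge protection is cheap extends well beyond their mechanism. Up to subpolynomial factors, it holds for every statistic of small edge sensitivity and against every label-private competitor. Under approximate privacy, small edge sensitivity does not justify treating the two protections separately.

These results concern what is statistically possible. Algorithm 1 maximizes over all datasets and is not efficient, and we have not optimized its constants. The statistic in Theorem 5.1 is artificial. It rules out a general reduction but does not show that connectedness indices suffer the same loss.

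We do not know whether $2^{O(\sqrt{\log k})}$ can be replaced by a power of $\log k$. The obstacle in our proof is that each normalization doubles the privacy loss. It is also open which of the two behaviors holds for concentrated differential privacy.

## References

- Alon, Bassily and Moran (2019). Limits of private learning with access to public data. *NeurIPS*.
- Alon, Grytczuk, Hałuszczak and Riordan (2002). Nonrepetitive colorings of graphs. *Random Structures & Algorithms*.
- Aronszajn and Panitchpakdi (1956). Extension of uniformly continuous transformations and hyperconvex metric spaces. *Pacific J. Math.*
- Arzhantseva, Guentner and Špakula (2012). Coarse non-amenability and coarse embeddings. *GAFA*.
- Asi and Duchi (2020). Near instance-optimality in differential privacy. arXiv:2005.10630.
- Asi, Ullman and Zakynthinou (2023). From robustness to privacy and back. *ICML*.
- Beimel, Nissim and Stemmer (2013). Characterizing the sample complexity of private learners. *ITCS*.
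- Bhaskara, Dadush, Krishnaswamy and Talwar (2012). Unconditional differentially private mechanisms for linear queries. *STOC*.
- Blocki, Blum, Datta and Sheffet (2013). Differentially private data analysis of social networks via restricted sensitivity. *ITCS*.
- Bun, Kamath, Steinke and Wu (2019). Private hypothesis selection. *NeurIPS*.
- Charikar, Makarychev and Makarychev (2010). Local global tradeoffs in metric embeddings. *SIAM J. Comput.*
- Fakcharoenphol, Rao and Talwar (2004). A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*.
- Geng, Ding, Guo and Kumar (2020). Tight analysis of privacy and utility tradeoff in approximate differential privacy. *AISTATS*.
- Hardt and Talwar (2010). On the geometry of differential privacy. *STOC*.
- Hopkins, Kamath, Majid and Narayanan (2023). Robustness implies privacy in statistical estimation. *STOC*.
- Leighton and Rao (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *JACM*.
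- McGregor, Mironov, Pitassi, Reingold, Talwar and Vadhan (2010). The limits of two-party differential privacy. *FOCS*.
- McSherry and Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- Nikolov and Tang (2024). General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*. arXiv:2301.13850.
- Ostrovskii (2012). Low-distortion embeddings of graphs with large girth. *J. Funct. Anal.*
- Rutter, Liu and Rahimian (2026). Differential privacy for network connectedness indices. arXiv:2603.15609.
- Willett (2011). Property A and graphs with large girth. *J. Topol. Anal.*

## Appendix A. Proofs

We use one standard fact twice. Adjacent output laws of an $(\varepsilon,\delta)$-private mechanism have total variation distance at most $(e^\varepsilon-1+2\delta)/(e^\varepsilon+1)\le\varepsilon/2+\delta$. Thus, if $\varepsilon\le1$ and $\delta\le\varepsilon/10$, inputs at most $\lfloor1/\varepsilon\rfloor$ adjacency steps apart satisfy
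$$\mathrm{TV}(\mathcal M(D),\mathcal M(D'))\le0.6.\tag{2}$$

In both counterexamples the nodes are $0,1,\dots,n$. The label of node $0$ is ignored, and $\mathbf L$ denotes the other $n$ labels. The vector $h(\mathcal E)\in\{0,1\}^n$ records which nodes are joined to node $0$. For $y\in\{0,1\}^n$, let $\mathcal E_y$ be the edge set with $h(\mathcal E_y)=y$ and no other edges.

### A.1. Proof of Proposition 3.3: Baseline

Changing at most $\lfloor1/\varepsilon\rfloor$ labels moves $F$ by at most $2\alpha$. Otherwise the two balls of radius $\alpha$ would be disjoint, and the output laws would be at distance at least $0.8$, contradicting (2). The same holds for edges. Since $\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$,
$$\|F(D)-F(D')\|\le4\alpha\,(1+2\varepsilon d(D,D')).$$
Sample with density proportional to $e^{-s_D(y)}$, where
$$s_D(y)=\min_{D'}\left\{\frac{\|y-F(D')\|}{8\alpha}+\varepsilon d(D,D')\right\}.$$
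The score changes by at most $\varepsilon$ between adjacent inputs, so the mechanism is $2\varepsilon$-private. Moreover, $0\le\|y-F(D)\|/(8\alpha)-s_D(y)\le1/2$. The output density is therefore at most $\sqrt e$ times the probability density proportional to $e^{-\|y-F(D)\|/(8\alpha)}$. Its expected distance from $F(D)$ is at most $8\sqrt e\,k\alpha$, and Markov's inequality finishes the proof. ∎

### A.2. Proof of Proposition 3.4: The baseline is tight

Take a maximal set $\mathcal C\subseteq\{0,1\}^k$ with pairwise distances greater than $k/4$. Hoeffding's inequality gives $|\mathcal C|\ge e^{k/8}$. Put $u=\lfloor1/(16\varepsilon')\rfloor$ and $n=uk$, and let $\bar c\in\{0,1\}^n$ repeat each bit of $c$ exactly $u$ times. Define
$$\phi_c=\left(1-\tfrac8n|\mathbf L-\bar c|-\tfrac8n|h(\mathcal E)-\bar c|\right)_+,\qquad F=\sum_{c\in\mathcal C}\phi_c\cdot uc.$$

Given $\mathcal E$, at most one $c$ has $|h(\mathcal E)-\bar c|<n/8$. If there is none, output $0$. Otherwise output $(\phi_c+\mathrm{Lap}(8/(n\varepsilon)))\,uc$. This is $\varepsilon$ label-private. Since $\|uc\|_1\le n$, its error is at most $8\ln(10)/\varepsilon<19/\varepsilon$. Exchanging the roles of labels and edges gives the edge-private mechanism.

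The inputs $(\mathcal E_{\bar c},\bar c)$ are at pairwise distance at most $n$, and their values $uc$ are more than $n/4$ apart. An $\varepsilon'$ edge-adjacent mechanism with error at most $n/8$ would, by group privacy, give
$$1\ge0.9\,e^{-\varepsilon'n}|\mathcal C|\ge0.9\,e^{k/16}>1.$$
Its worst-case error therefore exceeds $n/8\ge k/(256\varepsilon')$. ∎

### A.3. Proof of Lemma 4.2: Packing

Take $K$ datasets within distance $u/\varepsilon$ of $D$ whose values are pairwise more than $2\alpha$ apart. For some $\alpha'>\alpha$, the balls of radius $\alpha'$ around these values are disjoint. Choose a private mechanism with worst-case error at most $\alpha'$. On input $D$ it gives each ball probability at least $0.9e^{-u}$, so $K\le e^u/0.9\le e^{2u}$. A maximal such family provides the cover.

Similarly, datasets at distance at most $2/\varepsilon$ have values within $2\alpha$, because $0.9+0.9e^{-2}>1$. Since $\lfloor2/\varepsilon\rfloor\ge1/\varepsilon$, a path of length at most $u/\varepsilon$ splits into $u$ such pieces. Its endpoint values are therefore within $2u\alpha$. ∎

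### A.4. Proof of Theorem 4.3: Covering is sufficient

All radii in (1) are at least $2aq$. By induction, every $g^j_D$ is positive on every ball $B(F(D'),2aq)$. For $j\ge1$, it is a finite maximum of functions with integral at most one. All denominators and normalizing constants are thus positive and finite.

**Step 1: Privacy.** Suppose that $g^{j-1}_{D_1}\le e^{\lambda_{j-1}}g^{j-1}_{D_2}$ pointwise for all adjacent $D_1,D_2$. Between adjacent inputs, the exponential weight in (1) changes by a factor of at most $e^{3\varepsilon}$. The numerator and denominator each change by a factor of at most $e^{\lambda_{j-1}}$. We may therefore take $\lambda_j=2\lambda_{j-1}+3\varepsilon$. Since $\lambda_0=0$, we have $\lambda_J=3(2^J-1)\varepsilon$. The final normalization at most doubles this.

For the remaining steps, fix $D$ at which $F$ is coverable, and drop the subscript $D$.

**Step 2: The total mass is small.** For an integer $u\ge1$, let shell $u$ consist of the $D'$ with $u-1\le\varepsilon d(D,D')<u$. Its image is covered by at most $e^{2u}$ balls $B(c,a)$, each of which meets that image. If $F(D')\in B(c,a)$, then
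$$B(F(D'),\rho)\subseteq B(c,\rho+a)\subseteq B(F(D'),\rho+2a).$$
So, for fixed $u$, $c$ and $\rho$, all the corresponding terms of (1) are bounded by the single function
$$e^{-3(u-1)}\,\frac{g^{j-1}(y)\,\mathbf 1\{y\in B(c,\rho+a)\}}{\mu^{j-1}(B(c,\rho+a))},$$
whose integral is $e^{-3(u-1)}$. Sum over $c$, over the $q$ radii, and over $u>U$, where $U\ge0$ is an integer. The maximum of all terms from shells $u>U$ then has integral at most
$$q\sum_{u>U}e^{3-u}\le12q\,e^{-U}.\tag{3}$$
In particular, $\mu^j(\mathbb R^k)\le12q$ for every $j\ge1$.

**Step 3: The mass near the true value is large.** Write $B_\rho=B(F(D),\rho)$, $\rho_j=2ajq$ and $p_j=\mu^j(B_{\rho_{j+1}})$. The term $D'=D$ in (1) gives
$$p_j\ge\max_{\rho\in\mathcal R_j}\frac{\mu^{j-1}(B_\rho)}{\mu^{j-1}(B_{\rho+2a})}.$$
Since $\mu^0$ is Lebesgue measure, $p_1\ge(q/(q+1))^k\ge e^{-k/q}$. For $j\ge2$, the product of the $q$ ratios telescopes to
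$$\frac{\mu^{j-1}(B_{\rho_j})}{\mu^{j-1}(B_{\rho_{j+1}})}\ge\frac{p_{j-1}}{12q}.$$
Hence $p_j\ge(p_{j-1}/(12q))^{1/q}$. Iterating, and using $q\ge2$ and $q^J\ge k$, we obtain
$$-\ln p_J\le\frac{k}{q^J}+\frac{\ln(12q)}{q-1}\le1+\ln24<5.$$

**Step 4: Accuracy.** Take $U=\lceil\ln q\rceil+11$. By coverability, the terms from shells $u\le U$ vanish outside $B_{\rho_{J+1}+Ua}$. By (3) and Step 3, the output leaves this ball with probability at most $12qe^{5-U}\le12e^{-6}<0.05$. Finally, $q\le2k^{1/J}$ and $U\le q+11$, so
$$\rho_{J+1}+Ua=\big(2(J+1)q+U\big)a\le21Jk^{1/J}a.\qquad∎$$

### A.5. Proof of Theorem 4.4: Edges are nearly free

Suppose that $\mathcal E$ and $\mathcal E'$ differ in one edge. A label-private mechanism designed for $\mathcal E$ can be used for $\mathcal E'$ with at most $\Delta$ more error. Thus $a_*$ has sensitivity at most $2\Delta$, and it does not depend on the labels. The choice of $a$ is therefore $\varepsilon$-private. By composition and Theorem 4.3, the total budget is $\varepsilon+6(2^J-1)\varepsilon\le6\cdot2^J\varepsilon$.

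Write $\alpha=\alpha_\varepsilon(\mathcal E)$ and $u_0=k\ln(3k)>1$. We claim that $F$ is $(\varepsilon,a_*)$-coverable at $D$ for the edge-adjacent distance. If $D'=(\mathcal E',\mathbf L')$ is within $u/\varepsilon$ of $D$, then
$$\|F(\mathcal E',\mathbf L')-F(\mathcal E,\mathbf L')\|\le u\Delta/\varepsilon.\tag{4}$$
Apply Lemma 4.2 to $F(\mathcal E,\cdot)$ on the graph of labelings. Together with (4), it gives $\|F(D')-F(D)\|\le u(2\alpha+\Delta/\varepsilon)\le ua_*$. For the cover there are two cases.

- If $u\le u_0$, the lemma covers the values $F(\mathcal E,\mathbf L')$ by at most $e^{2u}$ balls of radius $2\alpha$. By (4), enlarging them to radius $a_*$ covers the values $F(D')$.
- If $u>u_0$, the standard volume bound covers all of $B(F(D),ua_*)$ by $(1+2u)^k$ balls of radius $a_*$. This is at most $e^{2u}$, because $1+2u_0\le(3k)^2$ and $\ln(1+2u)/u$ is decreasing.

This proves the claim, and coverability persists at any larger radius. With probability $1-e^{-3}>0.95$ we have $|Z|\le3$, and then
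$$a_*\le a\le a_*+12\Delta/\varepsilon\le2(\alpha+7u_0\Delta/\varepsilon).$$
Theorem 4.3 and a union bound complete the proof. ∎

### A.6. Proof of Theorem 5.1: Separation

Set
$$b=2\lceil1/\varepsilon\rceil+2,\qquad W=kb,\qquad R=\lceil W/\Delta\rceil\ge W,\qquad\gamma=200R.$$

**Step 1: An auxiliary graph.** The free group on $k$ generators is residually finite. It therefore has a finite-index normal subgroup containing no nontrivial word of length at most $\gamma$. Intersect this subgroup with the kernel of the natural map to $\mathbb Z_b^k$, and let $H$ be the Cayley graph of the quotient. Then $H$ is finite and $2k$-regular, has girth greater than $\gamma$, and is a covering graph of the discrete torus $\mathbb Z_b^k$.

Color the edges of $H$ with $n$ colors so that
$$\text{every path with }\ell\le\gamma\text{ edges has at least }\ell/2\text{ colors that occur on it exactly once.}\tag{5}$$
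Giving each edge its own color achieves this. Step 6 gives a coloring with fewer colors.

Fix a vertex $o$ of $H$. The vertices of a new graph $\Gamma$ are the sets $v\subseteq E(H)$ whose odd-degree vertices form the set $\{o\}\triangle\{t\}$ for some vertex $t$. Call $t$ the *tip* of $v$. Join $v$ to $v\triangle\{e\}$ for each edge $e$ at its tip. This moves the tip along $e$, so the tip map is a covering of $H$. Hence $\Gamma$ has girth greater than $\gamma$, and there is a covering map $\theta:\Gamma\to\mathbb Z_b^k$.

Let $z_s(v)$ be the distance from $\theta(v)_s$ to $0$ in the cycle $\mathbb Z_b$. Then $z:\Gamma\to\ell_1^k$ is 1-Lipschitz and $\|z\|_1\le W$.

**Step 2: Encoding by labels.** Identify $v\in\Gamma$ with the labeling in which node $i$ stores the indicator vector of $v$ on color class $i$, padded with zeros to a common length. The label set consists of all bit strings of that length. It is binary if all colors are distinct. Let $\pi(\mathbf L)\in\{0,1\}^n$ list the parities of the labels. We need three properties.

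*(a) Adjacent vertices of $\Gamma$ differ in one label and one parity.* This is immediate.

*(b) If $v,v'\in\Gamma$ and $|v-v'|<\gamma/2$, then $d_\Gamma(v,v')\le2|v-v'|$.* The edge set $v\triangle v'$ uses $|v-v'|$ colors. By (5), it contains no path with $\gamma$ edges, and hence no cycle. It has at most two odd-degree vertices, so it is either empty or a single path between the two tips. By (5), its length is at most $2|v-v'|$. Moving the tip along it takes $v$ to $v'$.

*(c) For each $y\in\{0,1\}^n$, the set $\Gamma_y=\{v:|\pi(v)-y|<\gamma/4\}$ induces a forest.* Any cycle of $\Gamma$ contains $\gamma$ consecutive edges that project to a path in $H$. By (5), the parity vectors at the two ends differ in at least $\gamma/2$ places. The ends cannot both lie in $\Gamma_y$.

**Step 3: The statistic.** Let $\mathcal U$ be the set of labelings within Hamming distance $W$ of $\Gamma$. For each $\mathbf L\in\mathcal U$, fix a nearest $v(\mathbf L)\in\Gamma$. We construct $r:\mathcal U\to\Gamma$, equal to the identity on $\Gamma$, such that
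$$d_\Gamma(r(\mathbf L),r(\mathbf L'))\le4|\mathbf L-\mathbf L'|\quad\text{whenever }|\mathbf L-\mathbf L'|\le12W.\tag{6}$$
Property (b) gives (6) on $\Gamma$. We extend $r$ one labeling at a time.

For a new $\mathbf L$, consider each previously treated $\mathbf L'$ with $|\mathbf L-\mathbf L'|\le6W$, and take the ball in $\Gamma$ with center $r(\mathbf L')$ and radius $4|\mathbf L-\mathbf L'|$. By (6), these balls intersect pairwise. All have radius at most $24W$, and one has center $v(\mathbf L)$ and radius at most $4W$. They therefore lie within distance $52W$ of $v(\mathbf L)$, a region that induces a tree by the girth bound. Pairwise intersecting subtrees of a tree share a vertex. Choose such a vertex as $r(\mathbf L)$.

This gives (6) for distances up to $6W$. If $6W<|\mathbf L-\mathbf L'|\le12W$, pass through $v(\mathbf L)$ and $v(\mathbf L')$ and use (b):
$$d_\Gamma(r(\mathbf L),r(\mathbf L'))\le4W+2(|\mathbf L-\mathbf L'|+2W)+4W\le4|\mathbf L-\mathbf L'|.$$
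This completes the extension. By (a) and (6), $|\mathbf L-r(\mathbf L)|\le5W$.

Now define
$$\phi(\mathcal E,\mathbf L)=\left(1-\frac{\min_{v\in\Gamma}|\mathbf L-v|}{W}-\frac{|\pi(\mathbf L)-h(\mathcal E)|}{R}\right)_+.$$
Set $F=\phi\cdot z(r(\mathbf L))$ when $\phi>0$, and $F=0$ otherwise. One edge changes $F$ by at most $W/R\le\Delta$, which proves part 1. One label changes $\phi$ by at most $2/W$.

**Step 4: The label-private mechanism.** For $\delta_0<1/2$, adding noise with density proportional to $e^{-\varepsilon_0|t|}$ on $[-A,A]$ is $(\varepsilon_0,\delta_0)$-private for a real query of sensitivity one, where
$$A=\frac1{\varepsilon_0}\ln\left(1+\frac{e^{\varepsilon_0}-1}{2\delta_0}\right)$$
(Geng et al., 2020). Take $(\varepsilon_0,\delta_0)=(\varepsilon/2,\delta/2)$, and let $\xi_1,\xi_2$ be independent copies of this noise shifted by $A+1$. With $\Lambda=\ln(2/\delta)/\varepsilon>1$, we have $A\le2\Lambda$, so $\xi_1,\xi_2\in[1,5\Lambda]$.

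Using only $\mathcal E$, choose a root in each tree of the forest $\Gamma_{h(\mathcal E)}$. If $\phi=0$, output $0$. Otherwise put $p=r(\mathbf L)$. Then $|\pi(p)-h(\mathcal E)|<6R$, so $p$ and all vertices within distance four of it lie in the forest. Let $\hat p$ be the ancestor of $p$ at depth $\max\{0,\lfloor\operatorname{depth}(p)-4\xi_2\rfloor\}$, and output
$$(\phi-2\xi_1/W)_+\cdot z(\hat p).$$
The distance from $F$ is at most $2\xi_1+4\xi_2+1\le31\Lambda$.

To check privacy, compare two labelings that differ at one node. If $\phi=0$ for one of them, then $\phi\le2/W$ for the other, and both outputs are $0$.

Otherwise, by (6), their vertices $p,p'$ are within distance four in the same tree. Their lowest common ancestor $w$ is at most four levels above each. Since $\xi_2\ge1$, on either input $\hat p$ is the ancestor of $w$ at the selected depth. On both inputs, the output is therefore the same function of the pair
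$$(\phi-2\xi_1/W,\ \operatorname{depth}(p)-4\xi_2).$$
Before noise, its coordinates differ between the inputs by at most $2/W$ and $4$. Composition and postprocessing prove part 2.

**Step 5: The edge-adjacent lower bound.** Let $\mathcal M$ be $(\varepsilon',\delta')$ edge-adjacent private with error at most $\eta$ everywhere. For $v\in\Gamma$, put $D_v=(\mathcal E_{\pi(v)},v)$, so that $F(D_v)=z(v)$. By (a), adjacent vertices of $\Gamma$ give edge-adjacent inputs.

For $w\in\mathbb Z_b^k$, let $\mathcal M'(w)$ run $\mathcal M(D_v)$ on a uniformly random $v\in\theta^{-1}(w)$. Since $\theta$ is a covering, the edges of $\Gamma$ perfectly match the fibers over adjacent points. Hence $\mathcal M'$ is $(\varepsilon',\delta')$-private on the torus.

Put $u=\lfloor1/\varepsilon'\rfloor\le b/2$, and draw $w$ uniformly from $\{0,u\}^k$. On the fiber over $w$ we have $z(v)=w$. Round each coordinate of $\mathcal M'(w)$ to the nearer of $0$ and $u$. By (2), conditionally on the other coordinates of $w$, each rounded coordinate is wrong with probability at least $(1-0.6)/2=0.2$.

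Each wrong coordinate contributes at least $u/2$ to the $\ell_1$ error, so the expected number of wrong coordinates is at most $2\eta/u+k/10$. Therefore $\eta\ge uk/20\ge k/(40\varepsilon')$, which proves part 3.

**Step 6: Fewer nodes with larger labels.** Color the edges of $H$ independently and uniformly with $n=(64k)^4\gamma$ colors. Call a path with $\ell\le\gamma$ edges *bad* if it has at most $3\ell/4$ distinct colors. A path that is not bad satisfies (5). On a bad path, at least $\ell/4$ edges repeat an earlier color, so
$$\Pr(\text{bad})\le2^\ell(\gamma/n)^{\ell/4}=(32k)^{-\ell}.$$

The general Lovász local lemma says that all bad events can be avoided if there are weights $x_P\in(0,1)$ with
$$\Pr(P\text{ is bad})\le x_P\prod_{P'}(1-x_{P'}),$$
where $P'$ ranges over the other paths sharing an edge with $P$. Give a path of length $j$ the weight $(16k)^{-j}$. An edge lies on at most $j(2k)^j$ such paths. For $P$ of length $\ell$, the weights in the product thus sum to at most $\ell\sum_{j\ge1}j8^{-j}<\ell/6$. Since $1-x\ge e^{-2x}$ for these weights, the product is at least $e^{-\ell/3}\ge2^{-\ell}$, and the condition holds.

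This gives (5) with $n=O(k^5/(\varepsilon\Delta))$. The resulting label set is finite and can be identified with a subset of $[0,1]$. ∎
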